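\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{{\bf Multi-dimensional assignment problems\\ with few objective values}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which instances of a multi-dimensional assignment problem have at most $k$ different objective values. For $k=1$ the known answer, apart from small exceptions, is given by the sum-decomposable arrays.

Our main result concerns the axial $d$-dimensional problem of size $n\ge 2k+1$. If an instance has at most $k$ objective values, then a sum-decomposable array can be subtracted so that no feasible solution contains $k$ nonzero entries. The bound $2k+1$ does not depend on $d$ and is best possible for every $k$. The proof rests on a min-max theorem of K\H{o}nig type. We obtain the same conclusion for the planar problem when $n\ge 24k^3$, and a necessary and sufficient condition for all multi-dimensional assignment problems of large size. In each of these cases, the instances with two objective values come precisely from intersecting families.
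\end{abstract}

\section{Introduction}

Consider a combinatorial optimization problem with a finite ground set, a real cost $c(x)$ for each element $x$, and a family of feasible solutions $F$ with objective values $c(F)=\sum_{x\in F}c(x)$.

\begin{definition}
An instance has the \emph{$k$-value property} ($k$-VP) if its feasible solutions have at most $k$ different objective values.
\end{definition}

The $1$-VP is the constant objective value property of \'Custi\'c and Klinz~\cite{CK}. For the axial and the planar $d$-dimensional assignment problem they showed that it characterizes the sum-decomposable cost arrays. Adding such an array to the costs is an admissible transformation, that is, it shifts all objective values by the same amount.

There is an obvious way to produce instances with few objective values. Start from an array in which each feasible solution meets only a few nonzero entries, taken from a short list of numbers, and disguise it by an admissible transformation. We ask whether all instances with few values arise like this, and how many nonzero entries a solution may have to meet.
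\medskip

{\bf Related results.}
The case $k=1$ goes back to Berenguer~\cite{B} for matrices. In higher dimensions it amounts to finding the dimension of the assignment polytope. This was studied by Appa, Magos and Mourtos~\cite{AMM} and by Bulutoglu~\cite{Bu}, and Lee~\cite{Lee} settled it for prime power sizes $n\ge d-1$.

The classifications known to us for $k\ge2$ concern matrices. Tarasov~\cite{T} studied linear assignment and travelling salesman instances with very few values, and in particular characterized the matrices with two tour lengths. Kabadi and Punnen~\cite{KP} simplified this characterization and treated three tour lengths for skew-symmetric matrices. In multiplicative form, Elliott~\cite{El} dealt with the conjecture of Marcus that a positive $n\times n$ matrix with fewer than $n$ different diagonal products is singular.

Two-valued objective functions are also known as Boolean functions of degree one. Ellis, Friedgut and Pilpel~\cite{EFP} proved that on permutation matrices such a function depends on one row or on one column. Dafni et al.~\cite{DFLLV} showed that on the perfect matchings of a complete graph it comes from a star or a triangle. Both proofs use a linear description of the underlying polytope, and no such description is known for the NP-hard problems with $d\ge3$. Our starting point is instead to count independent local changes of a solution, as in the notion of block sensitivity used in~\cite{DFLLV}.
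\medskip

{\bf Results and organization of the paper.}
In Section~\ref{sec:main} we define the \emph{defect} of a cost array. It is the largest number of nonzero entries in a partial solution, minimized over the addition of sum-decomposable arrays. We prove that the $k$-VP forces the defect to be at most $k-1$ in the following cases.
\begin{itemize}
\item The axial problem with $n\ge 2k+1$ and arbitrary $d$ (Theorem~\ref{thm:axial}). The statement fails for $n=2k$ (Example~\ref{ex:sharp}).
\item The planar problem with $n\ge 24k^3$ and arbitrary $d$ (Theorem~\ref{thm:planar}).
\item Every $d$-dimensional assignment problem with $n\ge n_0(d,k)$. Here we obtain a characterization of the $k$-VP (Theorem~\ref{thm:general}).
\end{itemize}
The first two proofs are elementary. The third uses a decomposition theorem of Keevash~\cite{Ke}. In Section~\ref{sec:two} we deduce an explicit list of the instances with two objective values.

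\section{The $k$-VP for $d$-dimensional assignment problems}\label{sec:main}

\subsection{Assignment problems and the defect}

Let $0<s<d$, and let $V$ be the union of disjoint sets $V_1,\dots,V_d$ of size $n$. The elements of $V_i$ are the \emph{indices in direction $i$}. For $U\subseteq V$ we write $U_i=U\cap V_i$. A \emph{cell} is a set $x=\{x_1,\dots,x_d\}$ with $x_i\in V_i$. A \emph{face} is a subset of a cell, and an \emph{$r$-face} is a face of size $r$. If $\sigma$ is a face, then $x[\sigma]$ denotes the cell that contains $\sigma$ and agrees with $x$ in the remaining directions.

A cost array $C$ assigns a real number $c(x)$ to each cell. The cell is called \emph{nonzero} if $c(x)\ne0$. Following~\cite{CK}, a feasible solution of the \emph{$(d,s)$-AP} is a set of cells such that each $s$-face lies in exactly one of them. The \emph{axial} case is $s=1$ and the \emph{planar} case is $s=d-1$. Two subsets of $V$ are \emph{compatible} if they contain no common $s$-face. A \emph{partial solution} is a possibly empty set of pairwise compatible cells.

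Let $\chi_\sigma$ be the array with entry $1$ in the cells containing $\sigma$ and $0$ elsewhere. An array is \emph{sum-decomposable} if it is a linear combination of arrays $\chi_\sigma$ with $|\sigma|\le s$. Equivalently, it is a sum of arrays each of which depends on at most $s$ directions. Two arrays are \emph{equivalent} if their difference is sum-decomposable. Their objective values then differ by a constant, so the $k$-VP is invariant under equivalence.

\begin{definition}
Let $\nu(C)$ be the largest size of a partial solution that consists of nonzero cells. The \emph{defect} $\rho(C)$ is the minimum of $\nu(C')$ over all arrays $C'$ equivalent to $C$.
\end{definition}

Thus $\rho(C)=0$ if and only if $C$ is sum-decomposable. All our lower bounds on the number of values come from the following fact.

\begin{observation}\label{obs:sum}
A sum of $k$ real terms, each of which can be chosen independently from two different values, takes at least $k+1$ values. Indeed, start with all the smaller values and raise the terms one at a time.
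\end{observation}

\subsection{Flat boxes}

A \emph{box} is a set $U\subseteq V$ with $U_i\neq\emptyset$ for all $i$. It is an \emph{$m$-box} if $|U_i|=m$ for all $i$, and it then carries a $(d,s)$-AP of size $m$. A box is \emph{flat} if the restriction of $C$ to its cells is sum-decomposable. Flatness passes to smaller boxes and is invariant under equivalence. Since a nonflat box contains a nonzero cell, we have the following bound.

\begin{observation}\label{obs:weak}
If there are $k$ pairwise compatible nonflat boxes, then $\rho(C)\ge k$.
\end{observation}

We use the expansion around a base cell that underlies \cite[Lemma~2.7]{CK}. For a cell $z$ and faces $\sigma$ disjoint from $z$, put
\[
\hat c_z(\sigma)=\sum_{\pi\subseteq\sigma}(-1)^{|\sigma\setminus\pi|}c(z[\pi]),
\qquad
S_z=\sum_{|\sigma|\le s}\hat c_z(\sigma)\chi_\sigma .
\]

\begin{lemma}\label{lem:base}
Let $z$ be a cell.
\begin{itemize}
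\item[(i)] $C$ agrees with $S_z$ on every flat box that contains $z$.
\item[(ii)] If $U$ is a nonflat box and $U\setminus z$ is a box, then there is a cell $x\subseteq U\setminus z$ such that the $2$-box $x\cup z$ is nonflat.
\end{itemize}
\end{lemma}

\begin{proof}
M\"obius inversion gives $c(x)=\sum_{\sigma\subseteq x\setminus z}\hat c_z(\sigma)$. If $|\sigma|>s$, the alternating sum $\hat c_z(\sigma)$ vanishes for every array that depends on at most $s$ directions. This proves (i).

In (ii), $C$ differs from $S_z$ in some cell $x\subseteq U$, so $x\cup z$ is nonflat by (i). Replacing the indices of $x\cap z$ in $x$ by indices of $U\setminus z$ only enlarges $x\cup z$.
\end{proof}

\begin{lemma}\label{lem:normal}
Let $m\ge2$ and $n\ge km$, and suppose that there are no $k$ pairwise compatible nonflat $m$-boxes. Then there is a set $A\subseteq V$ with $|A_i|\le(k-1)m$ for all $i$, and an array equivalent to $C$ for which
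\begin{equation}\label{eq:normal}
|x\cap A|\ge s\quad\text{for every nonzero cell }x.
\end{equation}
\end{lemma}

\begin{proof}
Let $A$ be the union of a maximal family of pairwise compatible nonflat $m$-boxes, and let $z$ be a cell disjoint from $A$. If $|x\cap A|<s$, extend $x\cup z$ to an $m$-box by indices outside $A$. This box is compatible with all members of the family, so it is flat. By Lemma~\ref{lem:base}(i), the array $C-S_z$ vanishes at $x$.
\end{proof}

\subsection{The $k$-VP for the axial case: $(d,1)$-AP}

In this subsection $s=1$, so compatible means disjoint. We write $\chi_a$ for $\chi_{\{a\}}$. Our aim is to reverse Observation~\ref{obs:weak}. For the sake of an induction, the sets $V_i$ may have different sizes up to and including Theorem~\ref{thm:minmax}.

\begin{observation}\label{obs:square}
For $a,a'\in V_i$ and a $(d-1)$-face $u$ that misses direction $i$, let
\[D_{a,a'}(u)=c(u\cup\{a\})-c(u\cup\{a'\}).\]
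By changing a cell in one direction at a time, we see that a box is flat if and only if all these functions are constant within it. If $D_{a,a'}$ is not constant, it distinguishes two faces $u,u'$ that differ in only one direction. Hence every nonflat box contains a nonflat box $\{a,a'\}\cup u\cup u'$ made of a cell and two further indices.
\end{observation}

\begin{lemma}\label{lem:star}
Let $U$ be a flat box with $|U_i|\ge2$ for all $i$, and let $e\subseteq U$ be a nonzero cell. Suppose that for every cell $f\subseteq U\setminus e$ the box $e\cup f$ contains no two disjoint nonzero cells. Then $C=c(e)\chi_a$ on $U$ for some $a\in e$.
\end{lemma}

\begin{proof}
On $U$ we can write $c(x)=\sum_iw(x_i)$. By assumption $C$ vanishes on $U\setminus e$. So $w$ is constant on each set $U_i\setminus\{e_i\}$, and these constants add up to zero. It follows that $C=\sum_i\lambda_i\chi_{e_i}$ on $U$, where $\sum_i\lambda_i=c(e)$.

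Fix a cell $f\subseteq U\setminus e$. The disjoint cells $f[\{e_i\}]$ and $e[\{f_i\}]$ have costs $\lambda_i$ and $c(e)-\lambda_i$. Hence every $\lambda_i$ is $0$ or $c(e)$, and therefore exactly one of them is nonzero.
\end{proof}

The next lemma will allow us to move a nonflat box out of the way while keeping one of its cells fixed.

\begin{lemma}\label{lem:core}
Let $Q$ be a nonflat $2$-box and $r$ a cell disjoint from $Q$. Suppose that $Q\cup r$ contains no two disjoint nonzero cells. Then there is a cell $x\subseteq Q$ such that every $2$-box $B$ with $x\subseteq B\subseteq Q\cup r$ is nonflat.
\end{lemma}

\begin{proof}
Assume that every cell $x\subseteq Q$ lies in a flat $2$-box $B_x\subseteq Q\cup r$. Take a nonzero cell $e\subseteq Q$. By Lemma~\ref{lem:star}, $C=c(e)\chi_a$ on $B_e$ for some $a\in e$. Every cell of $Q\cup r$ that avoids $a$ is disjoint from some cell of $B_e$ through $a$, and so has cost zero.

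Now let $x\subseteq Q$ be a cell through $a$. The box $B_x$ is flat and its cells avoiding $a$ have cost zero, so its cells through $a$ all have the same cost. Any two $2$-subsets of a $3$-set meet, so $B_x$ and $B_e$ share a cell through $a$. Thus $c(x)=c(e)$. We have shown that $C=c(e)\chi_a$ on $Q$, although $Q$ is nonflat.
\end{proof}

\begin{proposition}\label{prop:exact}
If $\rho(C)=t\ge1$ and $|V_i|\ge2t$ for all $i$, then there are $t$ pairwise disjoint nonflat $2$-boxes.
\end{proposition}

\begin{proof}
Call a box \emph{large} if it omits at most $t-1$ indices in each direction. A large box has at least $t+1$ indices in each direction, and the intersection of two large boxes is a box. Call an index \emph{settled} if it lies in a large box on which the array vanishes. Among the equivalent arrays with $\nu=t$, choose one with the most settled indices and call it $C$.

Consider families of $t$ pairwise disjoint sets
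\[Q_1,\dots,Q_p,\ e_{p+1},\dots,e_t,\]
where the $Q_j$ are nonflat $2$-boxes and the $e_j$ are nonzero cells. One exists with $p=0$. Take one with $p$ maximal, assume that $p<t$, and put $e=e_t$.

The family occupies $t+p<2t$ indices in each direction, so some cell $r$ is disjoint from all its members. Each member contains a nonzero cell, and $\nu(C)=t$. Hence no box $Q_j\cup r$ contains two disjoint nonzero cells. Let $x^j\subseteq Q_j$ be the cell provided by Lemma~\ref{lem:core}. The box
\[U=V\setminus(x^1\cup\dots\cup x^p\cup e_{p+1}\cup\dots\cup e_{t-1})\]
is large and contains $e$.

Let $f\subseteq U\setminus e$ be any cell. Whenever an index $f_i$ lies in some $Q_j$, replace it there by $r_i$. The resulting $2$-boxes satisfy $x^j\subseteq Q_j'\subseteq Q_j\cup r$, so they are nonflat. Each $r_i$ is used at most once, and only when $f_i\ne r_i$. Therefore the $t$ sets
\[Q'_1,\dots,Q'_p,\ e_{p+1},\dots,e_{t-1},\ e\cup f\]
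are pairwise disjoint. The box $e\cup f$ is flat by the maximality of $p$, and it contains no two disjoint nonzero cells because $\nu(C)=t$. As $f$ was arbitrary, $U$ is flat by Lemma~\ref{lem:base}(ii). Lemma~\ref{lem:star} now gives $C=c(e)\chi_a$ on $U$ for some $a\in e$.

Put $C'=C-c(e)\chi_a$. Given any $t$ cells that avoid $a$, some cell of $U$ through $a$ is disjoint from all of them, and this cell is nonzero for $C$. So at most $t-1$ pairwise disjoint nonzero cells of $C$ avoid $a$. Since $C'$ differs from $C$ only in cells through $a$, we get $\nu(C')\le t$, and hence $\nu(C')=t$.

A large box on which $C$ vanishes cannot contain $a$, for it would share a cell through $a$ with $U$. Thus $a$ is not settled for $C$, and every index settled for $C$ is settled for $C'$. But $C'$ vanishes on $U$, so $a$ is settled for $C'$. This contradicts the choice of $C$, and we conclude that $p=t$.
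\end{proof}

Proposition~\ref{prop:exact} assumes that the defect is small. The following min-max theorem removes this assumption.

\begin{theorem}\label{thm:minmax}
Let $|V_i|\ge2k+1$ for all $i$. Then $\rho(C)\ge k$ if and only if there are $k$ pairwise disjoint nonflat $2$-boxes.
\end{theorem}

\begin{proof}
One direction is Observation~\ref{obs:weak}. We prove the other by induction on $k$, the case $k=0$ being trivial. Write $\rho(U)$ for the defect of the restriction of $C$ to a box $U$. If $U\setminus\{a\}$ is a box, then
\begin{equation}\label{eq:delete}
\rho(U\setminus\{a\})\le\rho(U)\le\rho(U\setminus\{a\})+1,
\end{equation}
because sum-decomposable arrays can be restricted and extended, and a partial solution has at most one cell through $a$.

Let $\rho(V)\ge k\ge1$. By Observation~\ref{obs:square} there is a nonflat box $N$ made of a cell $x$ and two further indices. If $\rho(V\setminus N)\ge k-1$, the induction hypothesis gives $k-1$ disjoint nonflat $2$-boxes in $V\setminus N$, and $N$ extends to a $2$-box disjoint from them.

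Otherwise \eqref{eq:delete} yields $\rho(V\setminus x)\le k\le\rho(V)$. Delete the indices of $x$ one at a time. By \eqref{eq:delete} we meet a box $U\supseteq V\setminus x$ with $\rho(U)=k$. Since $|U_i|\ge2k$ for all $i$, Proposition~\ref{prop:exact} applies to $U$.
\end{proof}

\begin{theorem}\label{thm:axial}
If an instance of the $(d,1)$-AP with cost array $C$ and size $n\ge2k+1$ has the $k$-VP, then $\rho(C)\le k-1$.
\end{theorem}

\begin{proof}
Suppose that $\rho(C)\ge k$. Take disjoint nonflat $2$-boxes $Q_1,\dots,Q_k$ from Theorem~\ref{thm:minmax}, and a spare cell $r$ disjoint from them. By Observation~\ref{obs:square}, $Q_1$ has indices $a,a'$ in some direction $i$ such that $D_{a,a'}$ is not constant within $Q_1$. Put $v=r\setminus\{r_i\}$, and choose $u\subseteq Q_1$ with $D_{a,a'}(u)\ne D_{a,a'}(v)$. Then the $2$-box $\{a,a'\}\cup u\cup v$ carries two solutions of different cost, namely
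\[\{u\cup\{a\},\,v\cup\{a'\}\}\quad\text{and}\quad\{u\cup\{a'\},\,v\cup\{a\}\}.\]
The rest of $Q_1\cup r$ is a cell. Use it as the spare cell for $Q_2$, and continue in this way.

We end with $k$ disjoint $2$-boxes, each carrying two solutions of different cost. Fix any assignment of the remaining indices. Observation~\ref{obs:sum} gives $k+1$ objective values.
\end{proof}

For $d=2$, K\H{o}nig's theorem turns this into the following statement. A matrix of order $n\ge2k+1$ with at most $k$ different diagonal sums has the form $(u_i+v_j)$ outside a set of at most $k-1$ rows and columns.

The bound $k-1$ is attained by the array with entry $1$ in $k-1$ disjoint cells and $0$ elsewhere. The bound on $n$ cannot be improved either.

\begin{example}\label{ex:sharp}
Let $n=2k$ and $d\ge2k+1$. Mark one index in each of the first $2k+1$ directions. Let $c(x)=1$ if $x$ contains at least two marked indices, and $c(x)=0$ otherwise. A feasible solution distributes $2k+1$ marks among $2k$ cells, so its objective value lies in $\{1,\dots,k\}$. Hence the $k$-VP holds.

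Now take $k$ disjoint cells without marks, and add to the $j$-th one the marked indices in directions $2j-1$ and $2j$. This gives $k$ disjoint boxes, each with the four entries $0,0,0,1$. They are nonflat, so $\rho(C)\ge k$.
\end{example}

For $k=1$ the example shows that \cite[Theorem~2.6]{CK} has to be read with $n\ge3$, in agreement with \cite{AMM,Lee}.

\subsection{The $k$-VP for the planar case: $(d,d-1)$-AP}

With somewhat more room, the min-max theorem holds for every $s$.

\begin{proposition}\label{prop:minmax}
Let $0<s<d$ and $n\ge6k$. Then $\rho(C)\ge k$ if and only if there are $k$ pairwise compatible nonflat $2$-boxes.
\end{proposition}

\begin{proof}
One direction is again Observation~\ref{obs:weak}. Suppose that $\rho(C)\ge k$ and that no such boxes exist. By Lemma~\ref{lem:normal} we may assume \eqref{eq:normal} with $|A_i|\le2k-2$.

Call a number $\lambda$ \emph{typical} for an $s$-face $\sigma\subseteq A$ if there is a set $Y$, with $|Y_i|\le2k$ for all $i$, such that $c(x)=\lambda$ whenever $x\supseteq\sigma$ and $x\setminus\sigma$ avoids $A\cup Y$. Since $n>(2k-2)+4k$, each $\sigma$ has at most one typical number. Subtract $\lambda\chi_\sigma$ for every $\sigma$ that has a typical number $\lambda$. This preserves \eqref{eq:normal}, and a cell with $x\cap A=\sigma$ is affected only by the term for $\sigma$. So we may assume that no nonzero number is typical for any face.

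As $\nu(C)\ge k$, there are pairwise compatible nonzero cells $e^1,\dots,e^k$. We choose cells $z^1,\dots,z^k$ in turn. In step $j$ put
\[Y=e^1\cup\dots\cup e^k\cup z^1\cup\dots\cup z^{j-1},\qquad W=V\setminus(A\cup Y).\]
We claim that $e^j\cup W$ is nonflat. Otherwise $C=S_z$ on this box for a cell $z\subseteq W$. By \eqref{eq:normal} we have $\hat c_z(\sigma)=0$ whenever $|\sigma\cap A|<s$. So on $e^j\cup W$ the array $C$ is a linear combination of the $\chi_\sigma$ with $\sigma\subseteq e^j\cap A$ and $|\sigma|=s$. Since $c(e^j)\neq0$, one of the coefficients is nonzero. The set $Y$ shows that this coefficient is typical for its face, which is impossible.

By Lemma~\ref{lem:base}(ii) there is a cell $z^j\subseteq W$ such that $e^j\cup z^j$ is nonflat. For $j\ne l$ the boxes $e^j\cup z^j$ and $e^l\cup z^l$ meet only in $e^j\cap e^l$. They are therefore compatible, a contradiction.
\end{proof}

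\begin{theorem}\label{thm:planar}
If an instance of the $(d,d-1)$-AP with cost array $C$ and size $n\ge24k^3$ has the $k$-VP, then $\rho(C)\le k-1$.
\end{theorem}

\begin{proof}
Suppose that $\rho(C)\ge k$. Take compatible nonflat $2$-boxes $Q_1,\dots,Q_k$ from Proposition~\ref{prop:minmax}, and pairwise disjoint cells $z^1,\dots,z^k$ that avoid them all. Lemma~\ref{lem:base}(ii) gives cells $e^j\subseteq Q_j$ such that the boxes $B_j=e^j\cup z^j$ are nonflat. Any two of the $e^j$ differ in at least two directions, so the $B_j$ are pairwise compatible.

Call a cell of $B_j$ \emph{odd} or \emph{even} according to the number of its indices in $z^j$. Each of the two classes covers every $(d-1)$-face of $B_j$ exactly once. Their total costs differ by $\hat c_{z^j}(e^j)$. This number is not zero, since otherwise $C=S_{z^j}$ on $B_j$.

By Lemma~\ref{lem:embed} below, some feasible solution contains the odd cells of every $B_j$. In each box independently we may exchange them for the even cells. Observation~\ref{obs:sum} gives $k+1$ objective values.
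\end{proof}

The exchange in a single box is the one used in \cite[Proposition~2.8]{CK}. To accommodate $k$ overlapping boxes we place them in a linear code, an idea familiar from embedding theorems for Latin hypercubes, see Potapov~\cite{P}.

\begin{lemma}\label{lem:embed}
In the situation above, there is a feasible solution that contains the odd cells of $B_1,\dots,B_k$.
\end{lemma}

\begin{proof}
We first choose a set $J$ of directions, with $2\le|J|\le2k$, such that any two of the $e^j$ differ in at least two directions of $J$. For $k=1$ any two directions will do. Let $k\ge2$. A partition of $k$ objects can be properly refined at most $k-1$ times, so some set $J'$ of at most $k-1$ directions distinguishes all the $e^j$. Likewise, some set $J''$ of at most $k-1$ directions outside $J'$ distinguishes all pairs that differ outside $J'$. Then $J=J'\cup J''$ is as required.

Let $G$ be an elementary abelian $2$-group with $6k^3\le|G|<12k^3$, and let $H$ be a subgroup with $k\le|H|<2k$. We give each index $a\in e^1\cup\dots\cup e^k$ a label $\varphi(a)\in G$. In each direction outside $J$ we use distinct elements of $H$. In the directions of $J$ we use independent uniformly random elements of $G$. Then we put
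\[\delta_j=\sum_{i=1}^d\varphi(e^j_i),\qquad
\varphi(z^j_i)=\varphi(e^j_i)+\delta_j=\sum_{h\ne i}\varphi(e^j_h).\]

We show that with positive probability the labels are distinct within every direction. Outside $J$ this holds if none of the elements $\delta_j$ and $\delta_j+\delta_l$, $j<l$, lies in $H$. There are at most $k^2$ such elements, each uniform on $G$. So this condition fails with probability less than $2k^3/|G|$.

Let $i\in J$. The sum of the labels of two different indices in direction $i$ contains some random label exactly once, and hence is uniform. For two indices of the cells $e^j$ this is clear. For $z^j_i$ and $e^l_i$, use any direction in $J\setminus\{i\}$. For $z^j_i$ and $z^l_i$, use a direction in $J\setminus\{i\}$ in which $e^j$ and $e^l$ differ. There are at most $|J|\binom{2k}{2}<4k^3$ such pairs. The total probability of failure is thus less than $6k^3/|G|\le1$, and we fix a successful labelling.

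By Ryser's theorem~\cite{R}, a Latin square of order $m$ is a subsquare of some Latin square of order $n$ whenever $n\ge2m$. So there is a quasigroup $(L,\circ)$ of order $n$ that contains $(G,+)$. Extend $\varphi$ to a bijection $V_i\to L$ in each direction. The cells $x$ with
\[(\cdots(\varphi(x_1)\circ\varphi(x_2))\circ\cdots)\circ\varphi(x_{d-1})=\varphi(x_d)\]
form a feasible solution. It contains every cell whose labels lie in $G$ and add up to zero. The labels of an odd cell of $B_j$ add up to an even multiple of $\delta_j$, which is zero.
\end{proof}

\subsection{The $k$-VP for the general case: $(d,s)$-AP}

For general $s$ a $2$-box need not carry any solution, so we use larger boxes. The next lemma is contained in Lee's results~\cite{Lee}. We include a short proof, which like his uses characters and linear codes.

\begin{lemma}\label{lem:prime}
Let $q\ge d$ be a prime. Every nonflat $q$-box carries two feasible solutions of different cost.
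\end{lemma}

\begin{proof}
Identify the cells of the box with $\mathbb F_q^d$, and let $\omega$ be a primitive complex $q$-th root of unity. Since the box is nonflat, some $\xi\in\mathbb F_q^d$ with more than $s$ nonzero coordinates satisfies $\sum_xc(x)\omega^{\xi\cdot x}\ne0$.

Choose distinct $\alpha_1,\dots,\alpha_d\in\mathbb F_q$. The polynomial $g=\prod_{i:\,\xi_i=0}(X-\alpha_i)$ has degree less than $d-s$, and there are $\mu_i\ne0$ with $\mu_ig(\alpha_i)=\xi_i$. So $\xi$ lies in the subspace
\[R=\{(\mu_1f(\alpha_1),\dots,\mu_df(\alpha_d))\colon \deg f<d-s\}.\]
This subspace projects bijectively onto any $d-s$ coordinates. Hence $R^\perp$ projects bijectively onto any $s$ coordinates, and all its cosets are feasible solutions. The nontrivial character $\omega^{\xi\cdot x}$ is constant on each coset. If all cosets had the same cost, the sum above would vanish.
\end{proof}

We also need a theorem of Keevash. Call a set $\Gamma$ of $s$-faces \emph{balanced} if the following holds for every face $\pi$ with $|\pi|\le s$: the number of members of $\Gamma$ that contain $\pi$ and have direction set $I$ is the same for all $s$-sets $I$ that include the directions of $\pi$.

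\begin{theorem}[Keevash {\cite[Theorem~1.7]{Ke}}]\label{thm:keevash}
Fix $d$ and $m$, and let $n$ be sufficiently large. If a balanced set $\Gamma$ contains all but at most $m$ of the $s$-faces, then there is a partial solution whose cells cover exactly the $s$-faces in $\Gamma$.
\end{theorem}

This is the special case of the cited theorem for the complete $s$-graph on $d$ vertices. Its density and typicality hypotheses hold because only boundedly many faces are missing.

The $s$-faces left uncovered by a partial solution $M$ form a balanced set, since the number in question is $n^{s-|\pi|}-|\{x\in M\colon\pi\subseteq x\}|$. Hence, for large $n$, every partial solution of bounded size extends to a feasible solution.

\begin{theorem}\label{thm:general}
For all $d$ and $k$ there is a number $n_0(d,k)$ with the following property. An instance of the $(d,s)$-AP with cost array $C$ and size $n\ge n_0(d,k)$ has the $k$-VP if and only if $C$ is equivalent to an array $C'$ under which the partial solutions, including the empty one, have at most $k$ different costs. In that case $\rho(C)\le\nu(C')\le k-1$.
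\end{theorem}

\begin{proof}
The condition is sufficient because feasible solutions are partial solutions. The last claim follows from Observation~\ref{obs:sum}, applied to the subsets of a partial solution with $k$ nonzero cells.

Now assume the $k$-VP and let $q$ be the least prime with $q\ge d$. There are no $k$ pairwise compatible nonflat $q$-boxes. Otherwise we could choose a solution in each box and extend their union to a feasible solution. Exchanging the solutions inside the boxes independently would give $k+1$ values by Lemma~\ref{lem:prime} and Observation~\ref{obs:sum}. By Lemma~\ref{lem:normal} we may therefore assume \eqref{eq:normal} with $|A_i|\le kq$.

Let $\Sigma$ be the set of $s$-faces in $A$, so that $|\Sigma|\le N:=\binom ds(kq)^s$. Call a partial solution \emph{full} if it has at most $N$ cells and covers every face in $\Sigma$. A full partial solution extends to a feasible one, and by \eqref{eq:normal} the added cells have cost zero. So its cost is an objective value.

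For $\sigma\in\Sigma$, call $x$ a \emph{$\sigma$-cell} if $x\cap A=\sigma$. Such a cell is compatible with every cell that does not contain $\sigma$ and avoids $x\setminus\sigma$. We claim that the $\sigma$-cells have at most $k$ different costs. Suppose that $y^0,\dots,y^k$ are $\sigma$-cells with different costs. For each $\sigma'\in\Sigma\setminus\{\sigma\}$ choose a $\sigma'$-cell whose indices outside $A$ occur in no $y^j$ and in no other chosen cell. Together with any one $y^j$, the chosen cells form a full partial solution. This gives $k+1$ objective values and proves the claim.

Consequently, each $\sigma\in\Sigma$ has a number $\lambda_\sigma$ with the following property:
\begin{quote}
for every set $Y$ with $|Y_i|\le N$ for all $i$, there is a $\sigma$-cell $x$ of cost $\lambda_\sigma$ such that $x\setminus\sigma$ avoids $Y$.
\end{quote}
Indeed, otherwise each of the at most $k$ costs would be excluded by some set $Y$. For $n>kq+kN$ there is a $\sigma$-cell $x$ for which $x\setminus\sigma$ avoids all these sets, a contradiction.

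Put $C'=C-\sum_{\sigma\in\Sigma}\lambda_\sigma\chi_\sigma$. This array satisfies \eqref{eq:normal} and has the $k$-VP, and $c'(x)=c(x)-\lambda_\sigma$ for every $\sigma$-cell $x$. Take any partial solution and discard the cells with $c'(x)=0$. Every remaining cell contains a face of $\Sigma$, and no two contain the same one, so there are at most $N$ of them. As long as some $\sigma\in\Sigma$ is uncovered, add a $\sigma$-cell $x$ with $c'(x)=0$ such that $x\setminus\sigma$ avoids the present cells. For the same reason as before, the number of cells never exceeds $N$. We reach a full partial solution without changing the cost. Thus, under $C'$, the cost of every partial solution is one of the at most $k$ objective values.
\end{proof}

\section{Instances with two objective values}\label{sec:two}

A family $\mathcal K$ of cells is \emph{$s$-intersecting} if any two of its members share at least $s$ indices. Let $\mathbf 1_{\mathcal K}$ be the array with entry $1$ on $\mathcal K$ and $0$ elsewhere.

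\begin{theorem}\label{thm:two}
Suppose that $s=1$ and $n\ge5$, or that $s=d-1$ and $n\ge192$, or that $n\ge n_0(d,2)$. An instance of the $(d,s)$-AP with cost array $C$ has the $2$-VP if and only if
\[C=S+\lambda\mathbf 1_{\mathcal K}\]
for a sum-decomposable array $S$, a real number $\lambda$ and an $s$-intersecting family $\mathcal K$.
\end{theorem}

\begin{proof}
A feasible solution contains at most one cell of an $s$-intersecting family, so the condition is sufficient. For $n\ge n_0(d,2)$, necessity follows from Theorem~\ref{thm:general}, since the nonzero cells of $C'$ all have the same cost and no two are compatible.

In the other two cases, Theorems~\ref{thm:axial} and~\ref{thm:planar} allow us to assume that the nonzero cells form an $s$-intersecting family $\mathcal K$. Every cell lies in a feasible solution, so every entry on $\mathcal K$ is an objective value. If some feasible solution misses $\mathcal K$, then $0$ is an objective value too, and the entries on $\mathcal K$ are all equal.

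Otherwise $\mathbf 1_{\mathcal K}$ has the $1$-VP, and it is sum-decomposable by the same theorems with $k=1$. There are at most two different entries on $\mathcal K$. If $\alpha$ is one of them, then $C-\alpha\mathbf 1_{\mathcal K}$ is a multiple of $\mathbf 1_{\mathcal K'}$ for some $\mathcal K'\subseteq\mathcal K$.
\end{proof}

Cells that pairwise differ in only one direction lie on a common line of the array, that is, they share a $(d-1)$-face. So in the planar case a two-valued objective function depends only on the cell chosen from a single line. The axial case is much richer. For example, mark one index in each direction and let $\mathcal K$ consist of the cells with more than $d/2$ marks. Example~\ref{ex:sharp} with $k=2$ shows that the axial statement is false for $n=4$ and every $d\ge5$.

\section{Conclusion}

Unless the size is small, an assignment instance with at most $k$ objective values can be transformed so that every feasible solution meets at most $k-1$ nonzero entries. For the axial problem, the exact size from which this holds in all dimensions is $2k+1$. For $k=2$ the result identifies the instances with the $s$-intersecting families, up to scaling and admissible transformations.

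Two quantitative questions remain. We have not tried to optimize the bound $24k^3$ for the planar problem. Only Lemma~\ref{lem:embed} needs more than linear size, so it is natural to ask whether a linear bound suffices. We also do not know whether the full characterization in Theorem~\ref{thm:general} holds for the axial problem as soon as $n\ge2k+1$.

\end{document}
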